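# What Is the Global Rank Worth? A Quadratic Law for Federated Sketching LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sketching LoRA (FSLoRA) keeps a rank-$r$ adapter on the server while each client trains a random low-rank piece of it. Its analysis concerns a sketched objective and leaves open how good the deployed adapter is. We measure that adapter by its *equivalent rank*, the least rank of an ordinary adapter with no larger training loss. Let $k$ be the harmonic mean of the client ranks. For quadratic losses with condition number $\kappa$, every stationary point has equivalent rank at most $(\kappa k+3)^2$, however large $r$ is. Local minimizers attain the order $\min\{r,\kappa^2k^2\}$ once $\kappa$ and $k$ exceed absolute constants. For Kronecker-structured Hessians, including isotropic ones, the exact answer is only $\lceil 2k-k^2/r\rceil$, and no unbiased sketch does better. This doubling law is unstable: for every $\kappa>1$, global minimizers can reach $k^{2-o(1)}$. When several layers share one sketch, the law remains quadratic in $k$, but its constant grows exponentially with depth.

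## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a weight matrix through an update $BA$ of small rank (Hu et al., 2022). In a federated system, the affordable rank differs among clients. Fang et al. (2026) address this with FSLoRA. The server stores $r$ rank-one components, client $i$ trains a rescaled random subset of $k_i$ of them, and the full product $BA$ is deployed. In their ablation, accuracy improves as $r$ grows with $k_i$ fixed, which suggests that weak clients can jointly obtain the benefit of a high rank.

**Challenges.** It is unclear how far this benefit extends. Every model that a client evaluates has rank at most $k_i$, while the deployed average can have rank $r$ and a smaller loss. The convergence analysis of FSLoRA bounds the gradient of the sketched objective, which does not compare the two. We therefore ask:

*If the server's rank is free, what rank of ordinary LoRA is the resulting adapter worth?*

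An answer must cover all stationary points of a nonconvex objective. Counting singular values does not suffice, because these points can have full rank $r$.

### 1.1 Contributions

Write $k$ for the harmonic mean of $k_1,\dots,k_N$.

- We prove that, for quadratic losses, every stationary point is matched by an ordinary adapter of rank $(\kappa k+3)^2$. The worst case has order $\min\{r,\kappa^2k^2\}$ (Theorems 4.1 and 4.2).
- We determine the exact worst case for Kronecker-structured Hessians, $\lceil 2k-k^2/r\rceil$. The bound holds for every unbiased sketch, including importance sampling (Theorem 4.3).
- We show that the exponent of $k$ jumps from $1$ to $2$ as soon as $\kappa$ exceeds $1$, even for global minimizers (Theorem 4.4).
- We extend the quadratic law to $D$ layers that share a sketch, as they do in the implementation of FSLoRA. Sharing can multiply the equivalent rank by a factor exponential in $D$, while independent sketches cannot (Theorem 4.5).

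We also show that no ceiling below $r$ holds for general smooth strongly convex losses (Proposition 4.6).

### 1.2 Related Works

**Dropout in matrix factorization:** Sketching rank-one components is a form of dropout. Cavazza et al. (2018) and Mianjy et al. (2018) identify its regularizer for the isotropic squared loss and relate it to the squared nuclear norm. Arora et al. (2021) obtain a weighted trace norm in matrix completion. The identity in Lemma 3.2 is the fixed-size analogue of their calculations.

**Sketched and heterogeneous training:** Demidovich et al. (2025) bound the additive loss caused by sketching the parameters of a strongly convex objective. Shulgin and Richtárik (2023) compute the bias of subnetwork training on quadratics. Wu et al. (2026) show that SVD-based federated LoRA can concentrate its spectrum on the smallest client rank, through a mismatch in the aggregation weights. The ceiling studied here comes from the objective itself.

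**Ensembles and unbiased compression:** LeJeune et al. (2020) and Ruben et al. (2024) compare ensembles of small regressors with single models in random-design and random-feature settings. Our comparison is worst-case and concerns learned factors. We use Maurey's sampling argument (Pisier, 1981), applied to singular components as in Wang et al. (2018). The Cauchy–Schwarz step in Theorem 4.3 is related to the variance bounds for unbiased low-rank approximation of Benzing et al. (2019).

## 2 Problem Background

### 2.1 The Sketched Objective

Let $f_i(Y)$ be the loss of client $i$ when the update $Y\in\mathbb R^{m\times n}$ is added to the frozen weights, and let $f=\frac1N\sum_i f_i$. For $r\ge2$ and $1\le k_i\le r$, FSLoRA minimizes
$$
f^{\mathcal S}(B,A)=\frac1N\sum_{i=1}^N\mathbb E\,f_i(BS_iA),\qquad B\in\mathbb R^{m\times r},\ A\in\mathbb R^{r\times n}. \tag{1}
$$
The Random-$k$ sketch $S_i$ is diagonal. It equals $r/k_i$ on a uniformly random set of $k_i$ indices and zero elsewhere. We use this sketch unless stated otherwise.

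**Assumption 2.1.** Each $f_i$ is quadratic, with Hessian $\mathcal H_i$ satisfying $\mu I\preceq\mathcal H_i\preceq LI$, where $\mu>0$. We write $\kappa=L/\mu$.

This covers, for example, a linearized network with squared loss and a ridge term. The clients' Hessians and minimizers may all differ.

### 2.2 Don't the Known Dropout Results Answer the Question?

For the isotropic loss and Bernoulli dropout, Mianjy et al. (2018) show that global minimizers soft-threshold the singular values of the target. One could derive a bound linear in the number of retained components from that formula. However, the formula concerns global minimizers, and their landscape theorem requires tied weights and a small dropout rate. A large global rank means a dropout rate close to one.

The isotropic answer is also unrepresentative. Theorem 4.4 shows that an arbitrarily small relative change in the Hessian can change its order. To our knowledge, no earlier result bounds the equivalent rank of all stationary points, or treats this comparison for general Hessians.

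## 3 Equivalent Rank

### 3.1 Our Formulation

**Definition 3.1 (Equivalent rank).** For an update $W$, let
$$
\operatorname{er}(W)=\min\{\operatorname{rank}Y:\ f(Y)\le f(W)\}.
$$

Clearly $\operatorname{er}(BA)\le r$. The client ranks will enter through
$$
\frac1k=\frac1N\sum_i\frac1{k_i},\qquad 
\lambda_i=\frac{r-k_i}{k_i(r-1)},\qquad 
\lambda=\frac1N\sum_i\lambda_i=\frac{r-k}{k(r-1)}\le\frac1k .
$$

**Intuition:** Let $\tau$ be the sum of all singular values of $BA$ except the largest. Sketching penalizes the variance of the components with weight about $1/k$. At a stationary point this leaves a gradient of order $\tau/k$, so one correcting step gains order $\tau^2/k^2$. Compressing $BA$ to rank $K$ costs order $\tau^2/K$. The gain pays for the compression when $K$ has order $k^2$.

### 3.2 Structure of the Stationary Points

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $\|Y\|_{\mathcal H}^2=\langle Y,\mathcal HY\rangle$. Let $b_j$ be the columns of $B$ and $a_j^\top$ the rows of $A$. The *components* are $X_j=r\,b_ja_j^\top$. With $\mathbb E_j$ denoting the uniform average over $j$, we have $BA=\mathbb E_jX_j$.

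**Lemma 3.2 (Variance penalty).** Let Assumption 2.1 hold. Put $W=BA$ and $\Gamma=\frac1N\sum_i\lambda_i\mathcal H_i$, so that $\lambda\mu I\preceq\Gamma\preceq\lambda LI$. Then
$$
f^{\mathcal S}(B,A)=f(W)+\tfrac12\mathbb E_j\|X_j-W\|_\Gamma^2 . \tag{2}
$$
With $R_j=\nabla f(W)+\Gamma(X_j-W)$, the pair $(B,A)$ is stationary exactly when $R_ja_j=0$ and $R_j^\top b_j=0$ for all $j$. At every point,
$$
\langle\nabla_Bf^{\mathcal S},B\rangle=\langle\nabla f(W),W\rangle+\mathbb E_j\|X_j-W\|_\Gamma^2 . \tag{3}
$$

All our examples come from the next lemma. It turns many good rank-one approximations of one matrix into a solution of (1).

**Lemma 3.3 (Realization).** Fix $\mathcal H\succ0$, a matrix $T$, and factors $(B,A)$ with components $X_j$ and product $W$. Give every client the loss
$$
f(Y)=\tfrac12\|Y-M\|_{\mathcal H}^2,\qquad M=(1-\lambda)W+\lambda T .
$$
Then $2f(W)=\lambda^2\|T-W\|_{\mathcal H}^2$ and $R_j=\lambda\mathcal H(X_j-T)$.

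If every $X_j$ locally (globally) minimizes $\|X-T\|_{\mathcal H}$ over matrices of rank at most one, then $(B,A)$ locally (globally) minimizes $f^{\mathcal S}$. In the global case with $\lambda<1$, every global minimizer has product $W$.

## 4 Analysis

**Notations:** The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. All proofs are in Appendix A.

**Theorem 4.1 (Rank ceiling).** Under Assumption 2.1, every stationary point of $f^{\mathcal S}$ satisfies
$$
\operatorname{er}(BA)\le\min\{r,(\kappa k+3)^2\}.
$$
More generally, for every $(B,A)$ there is $Y$ of rank at most $(\kappa k+3)^2$ with
$$
f(Y)\le f(BA)+\frac{\|B\|\,\|\nabla_Bf^{\mathcal S}(B,A)\|}{\kappa k}.
$$

**Theorem 4.2 (Tightness).** For every $\kappa\ge352$, every $r$, and all client ranks with $k\ge4$, there is an instance of Assumption 2.1 in which a local minimizer of $f^{\mathcal S}$ satisfies
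$$
\operatorname{er}(BA)\ge c\min\{r,\kappa^2k^2\}.
$$

**Discussion:** The worst-case equivalent rank grows in proportion to $r$ until $r$ has order $\kappa^2k^2$, and then saturates. The number of clients plays no role beyond $k$. Since $k$ is a harmonic mean, a fraction $\delta$ of rank-one clients forces $k\le1/\delta$, whatever the other clients can afford.

For the Hessians that arise in linear regression, saturation comes much earlier.

**Theorem 4.3 (Doubling law).** Suppose the losses are quadratic with $\mathcal H_i(Y)=\Sigma_1Y\Sigma_2$ for all $i$, where $\Sigma_1,\Sigma_2\succ0$. Let $S_i$ have any fixed distribution on $r\times r$ matrices of rank at most $k_i$, with mean $I$ and finite second moment. Then every stationary point of (1) satisfies
$$
\operatorname{er}(BA)\le\lceil2k-k^2/r\rceil .
$$
For every $r$ and all client ranks, equality holds at a global minimizer of some isotropic instance with Random-$k$ sketches.

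**Discussion:** Fang et al. leave open whether better importance scores would improve the sketch. For these losses, no fixed unbiased sampling rule raises the worst-case ceiling above that of Random-$k$. With equal client ranks and Random-$k$ sketches, (2) depends only on the average loss. The theorem then covers multi-output least squares even when the clients have different positive definite input covariances.

One might expect the doubling law to persist when $\kappa$ is close to one. It does not.

**Theorem 4.4 (Instability of the doubling law).** For every $\kappa>1$ there are $C$ and $k_0$, depending only on $\kappa$, with the following property. For every $r$ and all client ranks with $k\ge k_0$, there is an instance of Assumption 2.1 in which every global minimizer of $f^{\mathcal S}$ satisfies
$$
\operatorname{er}(BA)\ge\tfrac12\min\left\{r,\ k^2e^{-C\sqrt{\log k}}\right\}.
$$

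**Technical highlights of Theorem 4.4:** A small perturbation of the isotropic Hessian rewards a component for containing $z^{\otimes(l+1)}$ whenever it contains $z$ and $z^{\otimes l}$. The best rank-one approximations then contain high tensor powers of an arbitrary unit vector $z$. Their average has many significant singular values, although the residual gradient is small. The matrices have size polynomial in $k$.

We next allow $D$ adapted layers. An update is now a tuple $Y=(Y^1,\dots,Y^D)$, and its rank is the largest rank of a layer. The Hessians in Assumption 2.1 may couple the layers arbitrarily.

**Theorem 4.5 (Several layers).** Let Assumption 2.1 hold.

1. If each client uses the same sketch in all layers, every stationary point has equivalent rank at most $2(140\kappa^2D)^{2D+1}k^2$.
2. There are absolute constants $\kappa_0,k_0,c$ such that, for every $D$ and every integer $k\ge k_0$, some instance with a shared sketch, $k_i=k$, $\kappa\le\kappa_0$ and a suitable $r$ has a stationary point of equivalent rank at least $c\,4^Dk^2$.
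3. If the layers use independent sketches, every stationary point has equivalent rank at most $(\kappa k+3)^2$.

**Technical highlights of Theorem 4.5:** With a shared sketch, the stationarity equations mix layers of very different sizes. The upper bound proceeds from the largest layer to the smallest, using the fact that the rank-one manifold is nearly flat near a large matrix. The lower bound passes an imbalance from each layer to the next and doubles it at each step.

Finally, the ceilings require quadratic structure.

**Proposition 4.6.** There are absolute constants $\kappa_0,k_0$ such that the following holds whenever $k_i=k\ge k_0$ and $r>k$. For some smooth strongly convex loss with condition number at most $\kappa_0$, a local minimizer of $f^{\mathcal S}$ has $\operatorname{er}(BA)=r$.

## 5 Numerical Illustration

We report no training experiments. The table evaluates the exact ceiling of Theorem 4.3. Its first three rows use rank configurations studied by Fang et al.

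| Client ranks | $r$ | $k$ | Ceiling |
|---|---|---|---|
| All 8 | 16 | 8 | 12 |
| All 8 | 64 | 8 | 15 |
| 8, 16, 32, 48 in equal shares | 64 | 16.7 | 30 |
| Twenty of rank 48 | 64 | 48 | 60 |
| Nineteen of rank 48, one of rank 1 | 64 | 14.3 | 26 |

In the third row, the ceiling is below the rank that half of the clients can already train. The last two rows show the effect of one weak client.

## 6 Conclusion

For quadratic losses, a large global rank has a bounded value. It can at most double the harmonic mean of the client ranks under Kronecker curvature, and it can square that mean under general curvature. Sharing a sketch across layers preserves the quadratic law but can enlarge its constant exponentially.

## Limitations

Equivalent rank compares training losses with the best adapter of a given rank. It does not measure generalization or the cost of finding that adapter. We study stationary points and minimizers of (1), and do not claim that FSLoRA reaches our examples from its usual initialization. The ceilings concern the deployed product $BA$, and post-processing can escape them. For instance, rescaling recovers the target in the equality case of Theorem 4.3. The depth bounds leave a gap between $e^{\Omega(D)}$ and $e^{O(D\log D)}$ for fixed $\kappa$.

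## Impact Statement

This work is theoretical. It may inform how ranks are allocated among devices with unequal resources.

# Appendix

## A Proof of the Theoretical Results

### A.1 Preliminaries

Write $\tau(W)=\|W\|_*-\|W\|_{\rm op}$.

**Lemma A.1 (Maurey sampling).** For every matrix $W$ and integer $q\ge1$, there is a random $\widehat W$ of rank at most $q+1$ with $\mathbb E\widehat W=W$ and $\mathbb E\|\widehat W-W\|^2\le\tau(W)^2/q$.

*Proof.* Let $W=\sum_l\sigma_lu_lv_l^\top$ be an SVD and $\tau=\tau(W)$. If $\tau=0$, take $\widehat W=W$. Otherwise keep the first term and add the average of $q$ independent samples, each equal to $\tau u_lv_l^\top$ with probability $\sigma_l/\tau$ for $l\ge2$. Each sample has norm $\tau$. ∎

We use two further facts.

- If a submatrix of $M$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\operatorname{rank}Y\le K$, the Eckart–Young theorem gives $\|Y-M\|^2\ge\sum_{l>K}\sigma_l^2$.
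- If $r$ components are divided as evenly as possible among $d\le r$ types, each type has a share in $[1/(2d),2/d]$.

### A.2 Proof of Lemmas 3.2 and 3.3

The matrix $BS_iA$ is the mean of $k_i$ components sampled without replacement. Its mean is $W$, and its covariance is $\lambda_i$ times that of a uniformly chosen component. This proves (2).

Since $\mathbb E_j(X_j-W)=0$, the gradient of (2) with respect to $X_j$ is $R_j/r$. The gradients with respect to $b_j$ and $a_j$ are therefore $R_ja_j$ and $R_j^\top b_j$. Hence $\langle\nabla_Bf^{\mathcal S},B\rangle=\mathbb E_j\langle R_j,X_j\rangle$, which is (3).

In Lemma 3.3 we have $\Gamma=\lambda\mathcal H$ and $W-M=\lambda(W-T)$, which give the two formulas. For other factors with components $X_j'$ and product $W'$, expanding (2) yields
$$
2f^{\mathcal S}=(1-\lambda)\|W'-W\|_{\mathcal H}^2+\lambda\,\mathbb E_j\|X_j'-T\|_{\mathcal H}^2+\text{const}.
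$$
The given factors minimize every term, locally or globally as appropriate. If $\lambda<1$, the first term forces $W'=W$ at any global minimizer. ∎

### A.3 Proof of Theorem 4.1

Let $W=BA$. We may assume $W\ne0$ and $r>(\kappa k+3)^2$, since otherwise $Y=W$ works. Then $r-k\ge\kappa^2k^2$, so
$$
\frac\kappa\lambda=\kappa k+\frac{\kappa k(k-1)}{r-k}\le\kappa k+1 .
$$
Put $s=\|W\|_*$ and $\tau=\tau(W)$. The components have rank at most one, so $\mathbb E_j\|X_j\|\ge s$. Also $\|W\|^2\le s\|W\|_{\rm op}$. Therefore
$$
\mathbb E_j\|X_j-W\|^2\ge s^2-s\|W\|_{\rm op}=s\tau .
$$
With $\xi=\langle\nabla_Bf^{\mathcal S},B\rangle$, identity (3) gives $\langle\nabla f(W),W\rangle\le\xi-\lambda\mu s\tau$.

Take $t=\lambda\tau/(\kappa s)\le\lambda/\kappa$ and $Y=(1+t)\widehat W$, with $\widehat W$ from Lemma A.1. Since $f$ is quadratic,
$$
\begin{aligned}
\mathbb Ef(Y)-f(W)&\le t\xi-t\lambda\mu s\tau+\frac L2t^2s^2+\frac L2(1+t)^2\frac{\tau^2}q\\
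&=t\xi+\frac{L\tau^2}2\left(\frac{(1+t)^2}q-\frac{\lambda^2}{\kappa^2}\right).
\end{aligned} \tag{4}
$$
The bracket is nonpositive for $q=\lceil(\kappa k+2)^2\rceil$, because $q\ge(\kappa/\lambda+1)^2$. Some realization of $Y$ thus has $f(Y)\le f(W)+|\xi|/(\kappa k)$, and its rank is at most $q+1\le(\kappa k+3)^2$. ∎

### A.4 Proof of Theorem 4.2

**The instance.** Let $\Lambda=\kappa/44\ge8$ and $d=\min\{r,\lfloor\Lambda^2k^2/1024\rfloor\}\ge1$. Index rows and columns by $0,\dots,d$, and define
$$
\|X\|_{\mathcal H}^2=\Lambda^2X_{00}^2+\sum_{l=1}^dQ_0(X_{l0},X_{0l},X_{ll})+\sum_{l\ne l',\ l,l'\ge1}X_{ll'}^2,
$$
$$
Q_0(x,y,w)=x^2+y^2+w^2+(3x+3y-5w)^2 .
$$
The eigenvalues of $Q_0$ are $1,1,44$. Multiply row $0$ and column $0$ of the variable by $\sqrt\Lambda$. In the new variable, the spectrum of the form lies in $[1/\Lambda,44]$, so its condition number is at most $\kappa$. This invertible change acts separately on $B$ and $A$, and preserves ranks, loss values and local minimality. We may therefore compute in the original variable, where $\|X\|_{\mathcal H}\ge\|X\|$.

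Set $T=(1+4/\Lambda^2)e_0e_0^\top$ and $P_l=(e_0+e_l)(e_0+e_l)^\top$. Half the gradient of $Q_0$ at $(1,1,1)$ is $(4,4,-4)$, so
$$
\mathcal H(P_l-T)=-4(e_0-e_l)(e_0-e_l)^\top .
$$

**Local minimality.** Let $P_l+\Delta$ have rank one, and write $(\zeta,x,y,w)=(\Delta_{00},\Delta_{l0},\Delta_{0l},\Delta_{ll})$. Its vanishing $2\times2$ minor gives $\zeta+w-x-y=xy-\zeta w$. Hence
$$
\|P_l+\Delta-T\|_{\mathcal H}^2-\|P_l-T\|_{\mathcal H}^2=\|\Delta\|_{\mathcal H}^2-8(xy-\zeta w).
$$
With $s=x+y$, we have $w=s-\zeta+O(\|\Delta\|^2)$ and $8xy\le2s^2$. Up to $O(\|\Delta\|^3)$, the difference is at least
$$
\begin{aligned}
&\|\Delta\|^2+(\Lambda^2-1)\zeta^2+(5\zeta-2s)^2-2s^2+8\zeta(s-\zeta)\\
&\qquad=\|\Delta\|^2+(\Lambda^2-2)\zeta^2+2(s-3\zeta)^2 .
\end{aligned}
$$
Thus $P_l$ is a locally best rank-one approximation of $T$.

**Equivalent rank.** Divide the components evenly among $P_1,\dots,P_d$, with shares $\pi_l$. Lemma 3.3 gives an instance in which they form a local minimizer. Let $V=\sum_l\pi_l^2\ge1/d$. Using $Q_0(1,1,1)=4$, $\lambda\le1/k\le1/4$ and the choice of $d$,
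$$
2f(W)=\lambda^2\left(\frac{16}{\Lambda^2}+4V\right)\le\frac1{64d}+\frac V4\le\frac{17}{64}V .
$$
The submatrix of $M$ on indices $1,\dots,d$ is $(1-\lambda)\operatorname{diag}(\pi_l)$. If $\operatorname{rank}Y\le d/8$, then
$$
2f(Y)\ge\frac9{16}\left(V-\frac d8\cdot\frac4{d^2}\right)\ge\frac{18}{64}V .
$$
Therefore $\operatorname{er}(W)>d/8\ge c\min\{r,\kappa^2k^2\}$. ∎

### A.5 Proof of Theorem 4.3

Replacing $(B,A)$ by $(\Sigma_1^{1/2}B,A\Sigma_2^{1/2})$ reduces to $\mathcal H_i=I$. Let $M$ minimize $f$, and put $Z_i=BS_iA$, so that $\mathbb EZ_i=W$. Then
$$
f^{\mathcal S}=\frac1{2N}\sum_i\mathbb E\|Z_i\|^2-\langle M,W\rangle+\text{const}.
$$
Let $W=\sum_lw_lu_lv_l^\top$ be a compact SVD, which has at most $r$ terms, and put $m_l=u_l^\top Mv_l$. Stationarity in the direction $u_lu_l^\top B$ gives
$$
w_lm_l=\frac1N\sum_i\mathbb E\|Z_i^\top u_l\|^2 . \tag{5}
$$
Let $\Pi_i$ project onto the row space of $Z_i$, and put $p_{il}=\mathbb E\|\Pi_iv_l\|^2$. Then $p_{il}\le1$ and $\sum_lp_{il}\le k_i$. Since $w_l=\mathbb E\langle Z_i^\top u_l,\Pi_iv_l\rangle$, Cauchy–Schwarz gives $w_l^2\le p_{il}\,\mathbb E\|Z_i^\top u_l\|^2$. In particular $p_{il}>0$, and $m_l>0$ by (5). The ratio $t_l=w_l/m_l$ satisfies
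$$
t_l\le\Big(\frac1N\sum_i\frac1{p_{il}}\Big)^{-1}\le\min\Big\{1,\ \frac1N\sum_i\frac{k^2}{k_i^2}p_{il}\Big\}.
$$
The last step uses Cauchy–Schwarz and $\frac1N\sum_ik/k_i=1$. Summing over $l$ gives $t:=\sum_lt_l\le k$.

Now
$$
2\big(f(0)-f(W)\big)=\sum_l(2t_l-t_l^2)\,m_l^2 .
$$
The weights $2t_l-t_l^2$ lie in $[0,1]$. Their sum is at most $2t-t^2/r\le2k-k^2/r$, since $t\le k\le r$. The right side is thus at most the sum of the $K=\lceil2k-k^2/r\rceil$ largest $m_l^2$, or of all of them if there are fewer. That sum equals $2(f(0)-f(Y))$, where $Y=\sum m_lu_lv_l^\top$ runs over those indices. Hence $\operatorname{er}(W)\le K$.

For equality, apply Lemma 3.3 with $\mathcal H=I$, $T=I_r$ and $X_j=e_je_j^\top$. This gives a global minimizer with $W=I_r/r$ and $M=I_r/k$, so
$$
2f(W)=\frac{r-2k+k^2/r}{k^2}.
$$
The least value of $2f$ at rank $K'\le r$ is $(r-K')/k^2$. ∎

### A.6 Proof of Theorem 4.4

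**The instance.** Put
$$
\epsilon=\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\},\qquad d=\big\lceil e^{\sqrt{\log k}}\big\rceil,\qquad p=\big\lceil12\sqrt{\log k}\big\rceil .
$$
Consider square matrices on $\bigoplus_{l=0}^p(\mathbb R^d)^{\otimes l}$, and regard the block $X_{l,l'}$ as a tensor of order $l+l'$. Define
$$
Q(X)=\sum_{l=1}^{p-1}\big(\langle X_{l+1,0},X_{l,1}\rangle+\langle X_{0,l+1},X_{1,l}\rangle\big),\qquad
\|X\|_{\mathcal H}^2=\|X\|^2-\epsilon Q(X).
$$
Each block occurs at most twice in $Q$, so $|Q(X)|\le\|X\|^2$. The spectrum of $\mathcal H$ lies in $[1-\epsilon,1+\epsilon]$, and its condition number is at most $\kappa$.

Let $G$ be the orthogonal projector onto levels $0$ and $1$, and let $T=\mathcal H^{-1}G$. Then $\|T\|_{\mathcal H}^2\le2(d+1)$. Also $T_{p,p}=0$, because that block does not occur in $Q$ and $G_{p,p}=0$.

**Best rank-one approximations.** For $X=ba^\top$, let $\alpha_l$ and $\beta_l$ be the norms of the level-$l$ parts of $a$ and $b$. Cauchy–Schwarz gives
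$$
\|X-T\|_{\mathcal H}^2-\|T\|_{\mathcal H}^2\ge\phi(\alpha,\beta):=\|\alpha\|^2\|\beta\|^2-\epsilon g-2(\alpha_0\beta_0+\alpha_1\beta_1),
$$
$$
g=\alpha_0\alpha_1\sum_{l=1}^{p-1}\beta_l\beta_{l+1}+\beta_0\beta_1\sum_{l=1}^{p-1}\alpha_l\alpha_{l+1}.
$$
Equality holds when the level-$l$ parts are $\alpha_lz^{\otimes l}$ and $\beta_lz^{\otimes l}$, for any unit vector $z\in\mathbb R^d$. Call this matrix $X(z)$. If $(\alpha,\beta)$ minimizes $\phi$ over nonnegative vectors, every $X(z)$ is a globally best rank-one approximation of $T$.

We next bound the entries of such a minimizer from below. By rescaling, assume $\|\alpha\|^2=\|\beta\|^2=t$. The bound on $Q$ gives $g\le t^2$, so $\phi\ge t^2/2-2t$ and the minimum is attained. The choice
$$
\alpha=(1,1,0,\dots)/\sqrt2,\qquad\beta=(1,1,\epsilon/4,0,\dots)/\sqrt2
$$
has $\phi=-1-\epsilon^2/32$. Hence $t\le4$ at a minimizer. Since $\phi+\epsilon g\ge t^2-2t\ge-1$, we also get $g\ge\epsilon/32$.

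As $g\le4(\alpha_0\alpha_1+\beta_0\beta_1)$, symmetry lets us assume $\alpha_0\alpha_1\ge\epsilon/256$. All entries are at most $2$, so $\alpha_0,\alpha_1\ge\epsilon/512$.

At a minimum over the nonnegative orthant, all partial derivatives of $\phi$ are nonnegative. For $l=0,1$ this gives $2t\beta_l\ge2\alpha_l$. Thus $\alpha_0,\alpha_1,\beta_0,\beta_1\ge\nu:=\epsilon/2048$. For $1\le l<p$ it gives
$$
8\beta_{l+1}\ge\epsilon\alpha_0\alpha_1\beta_l,\qquad 8\alpha_{l+1}\ge\epsilon\beta_0\beta_1\alpha_l .
$$
Each step loses a factor of at most $\nu^{-3}$, so $w:=\alpha_p\beta_p\ge\nu^{6p}$.

**Equivalent rank.** Let $J=\min\{r,\lceil k^2e^{-C\sqrt{\log k}}\rceil\}$. By choosing $C$ and then $k_0$ large in terms of $\kappa$, we ensure
$$
J<\frac{k^2\nu^{12p}}{512(d+1)}\le k^2 . \tag{6}
$$
Choose unit vectors $z_1,\dots,z_J$ with pairwise inner products at most $d^{-1/4}$ in absolute value. Normalized random sign vectors work: by Hoeffding's inequality, they fail with probability at most $k^4e^{-\sqrt d/2}<1$ for large $k$.

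The Gram matrix of the $z_j^{\otimes p}$ has off-diagonal entries at most $d^{-p/4}\le k^{-3}$ in absolute value. By Gershgorin's theorem, its eigenvalues are at least $1/2$.

Divide the components evenly among the $X(z_j)$. By Lemma 3.3, their mean $W$ is the product of every global minimizer. The block $W_{p,p}$ has $J$ eigenvalues of size at least $w/(4J)$, and $M_{p,p}=(1-\lambda)W_{p,p}$. Since $\epsilon,\lambda\le1/2$, every $Y$ of rank at most $J/2$ satisfies
$$
2f(Y)\ge\frac12\cdot\frac14\cdot\frac J2\cdot\frac{w^2}{16J^2}=\frac{w^2}{256J}.
$$
Each $X(z_j)$ is at least as close to $T$ as the zero matrix is. By convexity, so is $W$, and therefore
$$
2f(W)\le\lambda^2\|T\|_{\mathcal H}^2\le\frac{2(d+1)}{k^2}.
$$
By (6), $f(Y)>f(W)$. Hence $\operatorname{er}(W)>J/2$. ∎

### A.7 Proof of Theorem 4.5

For norms and inner products, identify a tuple with a block-diagonal matrix. With a shared sketch, Lemmas 3.2 and 3.3 hold with the same proofs. Each component is a tuple of matrices of rank at most one, and the stationarity conditions hold in every layer.

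**Part 1.** We may assume $r\ge2k$, so that $1/\lambda\le2k$. Put $\mathcal P=\Gamma/(\lambda L)$, whose spectrum lies in $[1/\kappa,1]$, and divide each $R_j$ by $\lambda L$. Define
$$
\gamma=\frac{\|\nabla f(W)\|_{\rm op}}{\lambda L},\qquad y_j=\|X_j-W\|,\qquad s_\ell=\mathbb E_j\|X_j^\ell\| .
$$
Then $\|R_j\|_{\rm op}\le y_j+\gamma$. Order the layers so that $s_1\ge s_2\ge\cdots$. Layers with $s_\ell=0$ vanish and can be ignored in Steps 1–3.

The function $\psi_s(y)=y^2/(s+y)$ is convex and increasing on $y\ge0$. It lies between $\frac12\min\{y,y^2/s\}$ and $\min\{y,y^2/s\}$. Set $h_\ell=\mathbb E_j\psi_{s_\ell}(y_j)$.

*Step 1: $\tau(W^\ell)\le8h_\ell$.* Let $\sigma uv^\top$ be the leading singular term of $W^\ell$. Then $\tau(W^\ell)\le s_\ell-\sigma$.

If $\sigma<s_\ell/2$, the triangle inequality in operator norm gives $\mathbb E_jy_j\ge s_\ell/2$. Jensen's inequality then gives $h_\ell\ge s_\ell/6$, which suffices.

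Otherwise put $z_j=\|X_j^\ell-\sigma uv^\top\|$ and $g_j=\|X_j^\ell\|-u^\top X_j^\ell v$. By Eckart–Young, $\|W^\ell-\sigma uv^\top\|\le y_j$, so $z_j\le2y_j$. We have
$$
g_j\le2z_j,\qquad z_j^2=(\|X_j^\ell\|-\sigma)^2+2\sigma g_j .
$$
Thus $g_j\le4\min\{y_j,y_j^2/s_\ell\}\le8\psi_{s_\ell}(y_j)$. The claim follows from $\mathbb E_jg_j=s_\ell-\sigma$.

*Step 2: $h_1\le\kappa D\gamma$.* By (3), $\mathbb E_jy_j^2\le\kappa\gamma\|W\|_*\le\kappa\gamma Ds_1$.

*Step 3: $h_{m+1}\le140\kappa^2D\max\{h_m,\gamma\}$.* Put $s=s_m$, $\theta=s/(16\kappa)$ and $\bar y=\mathbb E_jy_j$. We always have $h_{m+1}\le\bar y$. If $\bar y\ge s/4$, Jensen's inequality gives $\bar y\le5h_m$. If $\bar y<s/4$ and $\gamma>\theta$, then $\bar y<4\kappa\gamma$. So assume $\bar y<s/4$ and $\gamma\le\theta$.

Call $j$ *good* if $y_j\le\theta$, and let $\omega_j$ be the indicator of this event. For good $j$ and $\ell\le m$,
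$$
\|R_j\|_{\rm op}\le\frac s{8\kappa},\qquad\|X_j^\ell\|\ge s_\ell-\bar y-y_j\ge\frac s2 .
$$
For two indices $j,j'$, put $\Delta=X_j-X_{j'}$. Since $R_j-R_{j'}=\mathcal P\Delta$ and $\langle R_j,X_j\rangle=0$,
$$
\frac{\|\Delta\|^2}\kappa\le-\langle R_j,X_{j'}\rangle-\langle R_{j'},X_j\rangle . \tag{7}
$$
Suppose both indices are good and $\ell\le m$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the column and row spaces of $X_j^\ell$. Stationarity gives $R_j^\ell=\Pi R_j^\ell\Pi'$. Because $X_{j'}^\ell$ has rank one,
$$
\|\Pi X_{j'}^\ell\Pi'\|_*=\frac{\|\Pi X_{j'}^\ell\|\,\|X_{j'}^\ell\Pi'\|}{\|X_{j'}^\ell\|}\le\frac{2\|\Delta^\ell\|^2}s .
$$
Hence $|\langle R_j^\ell,X_{j'}^\ell\rangle|\le\|\Delta^\ell\|^2/(4\kappa)$, and the same holds with $j,j'$ exchanged. The first $m$ layers thus contribute at most $\|\Delta\|^2/(2\kappa)$ to the right side of (7).

Let $\delta=\mathbb E_j(1-\omega_j)y_j$. Since $\mathbb E_j(X_j-W)=0$, we have $\|\mathbb E_j\omega_jR_j\|_{\rm op}\le\gamma+\delta$. For $\ell>m$, we have $\|\mathbb E_j\omega_jX_j^\ell\|_*\le s_{m+1}$. Multiply (7) by $\omega_j\omega_{j'}$ and average over independent $j,j'$. This gives
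$$
\mathbb E\,\omega_j\omega_{j'}\|\Delta\|^2\le4\kappa Ds_{m+1}(\gamma+\delta).
$$
If either index is not good, then $\|\Delta\|\le2(1-\omega_j)y_j+2(1-\omega_{j'})y_{j'}$. Since $y_j\le\mathbb E_{j'}\|\Delta\|$, Jensen's inequality yields
$$
h_{m+1}\le\mathbb E\,\psi_{s_{m+1}}(\|\Delta\|)\le4\kappa D(\gamma+\delta)+4\delta .
$$
Finally, $y\le17\kappa\psi_s(y)$ for $y>\theta$, so $\delta\le17\kappa h_m$. This proves Step 3.

*Step 4: compression.* The preceding steps give $\tau(W^\ell)\le F\gamma$ for all $\ell$, where $F=8(140\kappa^2D)^D$. Choose a unit rank-one matrix $U$, supported in one layer, with $\langle\nabla f(W),U\rangle=-\lambda L\gamma$. Apply Lemma A.1 in each layer and set $Y=\widehat W+\lambda\gamma U$. Then
$$
\mathbb Ef(Y)-f(W)\le\frac{L\gamma^2}2\left(\frac{DF^2}q-\lambda^2\right).
$$
This is nonpositive for $q=\lceil4DF^2k^2\rceil$. The rank of $Y$ is at most $q+2\le2(140\kappa^2D)^{2D+1}k^2$.

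**Part 2.** In each layer, index rows and columns by $0$ and by labels $g=(\ell,l)$, where $\ell\le D$ and $l\le d$. Put $P_g^\pm=(e_0\pm e_g)(e_0\pm e_g)^\top$, $s_\ell=8^{-\ell}$ and $T^\ell=s_\ell e_0e_0^\top$. For $g=(\ell,l)$, let $X_g$ agree with $T$ except that
$$
X_g^\ell=\tfrac{15}{16}s_\ell P_g^+,\qquad X_g^{\ell+1}=\tfrac14s_\ell P_g^+\quad(\text{if }\ell<D).
$$
We define a block-diagonal $\mathcal H$. Every $(0,0)$ entry has weight $16$. For $g=(\ell,l)$, the six entries $(g,0),(0,g),(g,g)$ of layers $\ell$ and $\ell+1$ form a block with matrix
$$
\frac{yy^\top}{\langle x,y\rangle}+I-\frac{xx^\top}{\|x\|^2},\qquad
x=\big(\tfrac{15}{16},\tfrac{15}{16},\tfrac{15}{16},\tfrac14,\tfrac14,\tfrac14\big),\quad y=(1,1,-1,-2,-2,2).
$$
For $\ell=D$, use only the first three coordinates of $x$ and $y$. In both cases $0<\langle x,y\rangle<1$, so the matrix is positive definite and maps $x$ to $y$. All remaining entries have weight one. The extreme eigenvalues of $\mathcal H$ are bounded above and below by absolute constants.

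By construction, $\mathcal H(X_g-T)$ equals $-s_\ell P_g^-$ in layer $\ell$, equals $2s_\ell P_g^-$ in layer $\ell+1$ if $\ell<D$, and vanishes elsewhere. Since $P_g^-P_g^+=0$, Lemmas 3.2 and 3.3 make any collection of these components stationary.

Use each $X_{(\ell,l)}$ exactly $16^{\ell-1}$ times. Then $r=d(16^D-1)/15$, and its share is $\pi_\ell=16^{\ell-1}/r$. With $\eta=\pi_Ds_D$, we have $\pi_\ell s_\ell=2^{\ell-D}\eta$. For $\ell<D$,
$$
(W-T)^{\ell+1}_{00}=d\left(\frac{\pi_\ell s_\ell}8-\frac{\pi_{\ell+1}s_{\ell+1}}{16}\right)=0 ,
$$
while $(W-T)^1_{00}=-d\pi_1s_1/16$. The block of a label $(\ell,l)$ contributes at most $\pi_\ell^2s_\ell^2$ to $\|W-T\|_{\mathcal H}^2$. Therefore
$$
2f(W)\le k^{-2}\big(4^{-D}d^2+2d\big)\eta^2 .
$$
In layer $D$, the submatrix of $M$ on the labels $(D,l)$ is $\frac{15}{16}(1-\lambda)\eta I_d$. For $k\ge2$, every $Y$ of rank at most $d/2$ thus has $2f(Y)\ge c_1d\eta^2$, with $c_1>0$ absolute.

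Take $d=\lfloor c_14^Dk^2/2\rfloor$ and $k_0$ large enough that $2/k^2<c_1/2$ and $d\ge k$. Then $r\ge k$ and $\operatorname{er}(W)>d/2$.

**Part 3.** Independent sketches have zero covariance across layers. Thus (3) holds separately in each layer, with $\Gamma$ replaced by its diagonal block, whose spectrum lies in $[\lambda\mu,\lambda L]$. Follow Appendix A.3 with a separate scale $t$ for each layer. Since $\|Z\|_{\mathcal H}^2\le L\sum_\ell\|Z^\ell\|^2$, the bounds (4) add over layers, and the same $q$ makes each of them nonpositive. ∎

### A.8 Proof of Proposition 4.6

Use the construction of Appendix A.4 with $\Lambda=8$ and $d=r$. The proof of local minimality did not restrict $d$. Now $W$ has rank $r$, and $\|T-W\|_{\mathcal H}^2=1/4+4/r\le3$. Every sketched matrix $Z=BS_iA$ satisfies
$$
\|Z-W\|_{\mathcal H}^2=4(1/k-1/r)\ge2\lambda .
$$
Fix a smooth function $\chi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Give every client the loss
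$$
\tilde f(Y)=\tfrac12\|Y-W\|_{\mathcal H}^2-\lambda\langle\mathcal H(T-W),Y-W\rangle\,\chi\!\left(\frac{\|Y-W\|_{\mathcal H}}{\sqrt\lambda}\right).
$$
Near each of the finitely many sketched matrices, $\tilde f$ differs from $f$ by the same constant. Hence $(B,A)$ remains a local minimizer of the sketched objective.

By scaling, the Hessian of the second term has norm $O(\lambda\|T-W\|_{\mathcal H}/\sqrt\lambda)=O(k^{-1/2})$ in the $\mathcal H$ inner product. For $k\ge k_0$, we get $\frac12\mathcal H\preceq\nabla^2\tilde f\preceq\frac32\mathcal H$. After the change of variable in Appendix A.4, the condition number is at most $3\cdot352$. Since $\nabla\tilde f(W)=0$, the matrix $W$ is the unique minimizer of $\tilde f$. Therefore $\operatorname{er}(W)=r$. ∎
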